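# The Price of Unknown Attacker Rationality in Stochastic Stackelberg Security Games with Bounded Recall

Claude

*Autonomous unpublished manuscript*

## Abstract

In a repeated security game, a boundedly rational attacker may choose freely with probability $\lambda$ and otherwise attack a known fixed target. A zero-determinant strategy has been recommended for small $\lambda$, and a strong Stackelberg equilibrium strategy does better for large $\lambda$. However, the defender may not know $\lambda$. In this paper, we ask how much a single strategy that recalls only the last $k$ stages must lose, compared with a defender who knows $\lambda$. We consider one resource and any number of targets, all covered with positive probability by the minimax strategy. A strategy is evaluated by its long-run guarantee against arbitrary free choices of the attacker. We prove that the least possible loss, uniformly in $\lambda$, is of exact order $k^{-3/2}$. If the defender recalls only the attacks, the order is $k^{-1/2}$. The factor $k$ is gained by recording the attacker's past gains in the timing of rare random covers.

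## I. Introduction

Stackelberg security games describe a defender who announces a protection policy and an attacker who responds to it [1,2]. The usual solution is the strong Stackelberg equilibrium (SSE), in which the attacker plays a best response (BR). For repeated play against a fully rational follower, optimal commitments were determined in [3].

Cheng, Chen and Hong [4] considered an attacker who follows a BR with probability $\lambda$ and a stubborn strategy with probability $1-\lambda$. With two targets and one stage of memory, they compared the SSE strategy with the zero-determinant (ZD) strategies of Press and Dyson [5]. Their comparison favors ZD near $\lambda=0$ and SSE near $\lambda=1$. A recent sequel treats many targets and a fully rational attacker [6].

However, this comparison helps only a defender who knows $\lambda$. Estimating $\lambda$ is not straightforward, since a rational attacker can imitate a stubborn one and then exploit the defender's conclusion. It is therefore natural to ask: *how close can one commitment with bounded memory come to being right for every $\lambda$?*

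Several earlier results bear on this question. For known $\lambda$, the best guarantee is given by the restricted Nash response of [7]. Safe exploitation of weak opponents, without a memory limit, is studied in [8]. With bounded recall, regret can be made arbitrarily small [9]. The closest quantitative result that we know is due to Schneider and Vodrahalli [10]: a learner who sees only the last $k$ reward vectors has optimal regret of order $k^{-1/2}$ per round. Their method gives a loss $O(k^{-1/2})$ in our problem.

We show that the true order is $k^{-3/2}$. All results concern the guaranteed loss, under Assumptions 1 and 2 below. The contributions are as follows.

- We show that the order $k^{-1/2}$ cannot be improved by a defender who recalls only the attacks (Theorem 1).
- For a defender who also recalls its own moves, we construct one strategy that is within $O(k^{-3/2})$ of optimal for every $\lambda$ (Theorem 2).
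- We prove a matching lower bound. It holds even if $\lambda$ is known to be one of two nearby values (Theorem 3).

Our proofs borrow several classical ideas. Storing information in one's own actions appears in [9,11,12]. Our accounts are cumulative-sum tests [13], used in the manner of review strategies [14]. Rare random transitions come from finite-memory testing [15]. The lower bound uses Kac's argument for return times [16].

## II. Stochastic Stackelberg Security Game

There are $n\ge2$ targets. In each stage, the defender covers a target $d$ and, simultaneously, the attacker attacks a target $a$. Both observe the outcome $(d,a)$. The defender's loss, that is, its negative utility, is

$$u(d,a)=\begin{cases}c_a,&d=a,\\ b_a,&d\ne a.\end{cases}$$

We extend $u$ bilinearly to mixed actions and write $v=\min_x\max_a u(x,a)$.

**Assumption 1.** For every target $a$, we have $c_a<b_a$ and $v<b_a$.

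Thus covering a target helps, and the minimax strategy covers every target with positive probability. For $n=2$, this follows from the condition $\min\{U^d_{11},U^d_{22}\}>\max\{U^d_{12},U^d_{21}\}$ of [4], where $U^d=-u$.

The state of the game is the *window*, which lists the last $k$ outcomes. A *recall-$k$ strategy* $\pi$ assigns a mixed action of the defender to each window. The defender has no clock and no other memory. The case $k=1$ is the model of [4]. We call $\pi$ *reactive* if it depends only on the attacks in the window.

The initial window is arbitrary, and our bounds hold for every choice of it.

## III. Boundedly Rational Attacker

The attacker knows $\pi$. Its behavior mixes a free choice with a stubborn one.

**Assumption 2.** The stubborn strategy always attacks target 1.

This is a special case of the stubborn strategies in [4].

**Definition 1.** A *$\lambda$-attacker* plays, after each history, a mixed action $\lambda\sigma+(1-\lambda)e_1$. Here $e_1$ is the point mass on target 1, and the mixed action $\sigma$ may depend on the whole history.

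In [4], $\sigma$ is a BR to $\pi$. We allow every $\sigma$, so our guarantees require no knowledge of the attacker's utilities. Define

$$L(\pi,\lambda)=\sup_{\lambda\text{-attackers}}\ \limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t=1}^T u(d_t,a_t).$$

In a zero-sum game, this is the loss against an attacker who responds optimally and takes its own lapses into account. Put

$$\ell(x,\lambda)=\lambda\max_a u(x,a)+(1-\lambda)u(x,1),\qquad v(\lambda)=\min_x\ell(x,\lambda).$$

A defender who knows $\lambda$ guarantees $v(\lambda)$ without memory. By the minimax theorem, no strategy guarantees less.

**Definition 2.** The *regret* of $\pi$ at $\lambda$ is $R(\pi,\lambda)=L(\pi,\lambda)-v(\lambda)$. The *price of unknown rationality* is

$$R_k=\inf_{\pi\text{ of recall }k}\ \sup_{\lambda\in[0,1]}R(\pi,\lambda).$$

## IV. Performance of Bounded-Recall Strategies

Throughout, $C$ denotes a positive constant that depends only on the game and may change from line to line.

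### A. Strategy for Known Rationality

Let $z_0=v$, and let $z_1<\dots<z_m$ be the distinct values among $b_2,\dots,b_n$. For $0\le i\le m$, define

$$x^i_a=\frac{\max\{b_a-z_i,0\}}{b_a-c_a}\quad(a\ge2),\qquad x^i_1=1-\sum_{a\ge2}x^i_a .$$

Define thresholds $1=\lambda_0>\lambda_1>\dots>\lambda_m>\lambda_{m+1}=0$ by

$$\frac{\lambda_i}{1-\lambda_i}=\sum_{a\ge2:\ b_a\ge z_i}\frac{b_1-c_1}{b_a-c_a},\qquad 1\le i\le m. \tag{1}$$

The next lemma is proved in Appendix A.

**Lemma 1.** Under Assumptions 1 and 2, $v(\lambda)=\ell(x^i,\lambda)$ on $[\lambda_{i+1},\lambda_i]$. The slopes $s_i$ of $\ell(x^i,\cdot)$ satisfy $0=s_0<s_1<\dots<s_m$. The supports $D_i$ of $x^i$ satisfy $D_0\supsetneq\dots\supsetneq D_m=\{1\}$, and $x^i_1$ increases with $i$.

As the attacker becomes more stubborn, the defender abandons the other targets in turn. Below $\lambda_m$, it covers only target 1.

### B. Two Special Cases

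**When $\lambda\in\{0,1\}$,** little memory is needed. The defender can play $x^0$, except that it covers target 1 after $k$ consecutive outcomes $(1,1)$. A stubborn attacker is then eventually intercepted forever. Any other attacker gains only by ending such a run, and a new run is completed at a given stage with probability at most $(x^0_1)^k$. So the regret at both extremes is exponentially small, and the difficulty lies in the intermediate values of $\lambda$.

**When the strategy is reactive,** the regret is governed by the sampling error of $k$ observations. The proof is in Appendix B.

**Theorem 1.** Under Assumptions 1 and 2, the infimum of $\sup_\lambda R(\pi,\lambda)$ over reactive recall-$k$ strategies is $\Theta(k^{-1/2})$.

The upper bound in Theorem 1 is the averaged restart method of [10].

### C. General Case

We now let the defender use its own past covers. The following theorem is proved in Appendix C.

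**Theorem 2.** Under Assumptions 1 and 2, for all sufficiently large $k$ there is a recall-$k$ strategy $\pi_k$ such that

$$L(\pi_k,\lambda)\le v(\lambda)+Ck^{-3/2}\qquad\text{for every }\lambda\in[0,1].$$

The idea is as follows. While playing $x^i$, the defender keeps an account of its losses in excess of $v(\lambda_i)$. Before an open account leaves the window, the defender copies it into the gaps between a bounded number of covers outside $D_i$.

A scheduled cover of this kind would be foreseen and exploited. The defender therefore obtains these covers by chance, playing $x^{i-1}$ at selected stages. Since $x^{i-1}$ is also optimal at $\lambda_i$, such a stage costs only $O(\delta)$ when $\lambda=\lambda_i-\delta$. Copying thus costs $O(\delta/k)$ per stage, and it is seldom needed unless $\delta=O(k^{-1/2})$.

The next theorem, proved in Appendix D, shows that this expense is necessary.

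**Theorem 3.** Under Assumptions 1 and 2, there are constants $\varepsilon,\alpha>0$ with the following property. For all sufficiently large $k$, every recall-$k$ strategy $\pi$ satisfies

$$R\big(\pi,\lambda_m-\varepsilon k^{-1/2}\big)\ge\alpha k^{-3/2}\quad\text{or}\quad R\big(\pi,\lambda_m+\varepsilon k^{-1/2}\big)\ge\alpha k^{-1/2}.$$

A defender who saves too much just below the threshold therefore pays about $k$ times more just above it. Together, Theorems 2 and 3 answer our question.

**Corollary 1.** Under Assumptions 1 and 2, $R_k=\Theta(k^{-3/2})$.

## V. Applications

### A. Two Targets

Consider the game of [4], and let $\bar U=-v$ be the defender's maximin utility. There is one threshold,

$$\lambda_1=\frac{U^d_{11}-U^d_{21}}{U^d_{11}-U^d_{21}+U^d_{22}-U^d_{12}} .$$

Lemma 1 and Theorem 2 give the following statement.

**Corollary 2.** Suppose $\min\{U^d_{11},U^d_{22}\}>\max\{U^d_{12},U^d_{21}\}$ and Assumption 2 holds. For large $k$, every $\lambda$ and every $\lambda$-attacker, the strategy $\pi_k$ earns at least

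$$\max\{\bar U,\ (1-\lambda)U^d_{11}+\lambda U^d_{12}\}-Ck^{-3/2}.$$

The ZD strategy in Theorem 3 of [4] never leaves target 1 once it covers it. From then on, it earns the second term against the attacker of [4] under Assumption 2. In a zero-sum game, the first term is what the SSE strategy $x^0$ earns. In that case $\pi_k$ nearly matches the better of the two without knowing $\lambda$.

### B. Three Targets

Take $c_a=0$ and $(b_1,b_2,b_3)=(2,2,3)$. Then

$$x^0=(\tfrac14,\tfrac14,\tfrac12),\quad x^1=(\tfrac23,0,\tfrac13),\quad x^2=(1,0,0),$$

and $v(\lambda)=\min\{3\lambda,\ \tfrac23+\tfrac43\lambda,\ \tfrac32\}$. The thresholds are $5/8$ and $2/5$. The three fixed strategies have worst regrets $3/2$, $2/3$ and $3/2$, whereas $\pi_k$ has worst regret $O(k^{-3/2})$.

## VI. Discussion

We have determined the order of the price of unknown rationality. The defender's own past moves reveal nothing new about $\lambda$, yet recalling them improves the rate from $k^{-1/2}$ to $k^{-3/2}$.

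The results have three limitations. First, our constants are large, so Theorem 2 is an asymptotic statement. Second, the benchmark is the best guarantee, and in a general-sum game an SSE strategy may earn more against a BR. Third, the lower bounds use arbitrary free choices. We do not claim them for an attacker who computes its BR while ignoring its own lapses. The case of an unknown stubborn target is not treated here.

## Appendix A: Proof of Lemma 1

A minimax strategy satisfies $x_a\ge(b_a-v)/(b_a-c_a)>0$ for all $a$. If one inequality were strict, moving a little coverage from that target to all the others would lower the maximal loss. Hence $x^0$ is the minimax strategy, and $u(x^0,a)=v$ for all $a$.

For $z\ge v$, define $x(z)$ like $x^i$, with $z$ in place of $z_i$, and put $h(z)=u(x(z),1)$. Then $x_1(z)\ge x^0_1>0$ and $h(z)\le v$. For $z\le z_m$, the maximal loss of $x(z)$ is $z$. For $z\ge z_m$, we have $x(z)=e_1$.

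Any $x$ with maximal loss $z$ has $x_a\ge x_a(z)$ for $a\ge2$, so $u(x,1)\ge h(z)$. Therefore

$$v(\lambda)=\min_{v\le z\le z_m}\{\lambda z+(1-\lambda)h(z)\}.$$

By (1), the convex function $h$ has slope $-\lambda_i/(1-\lambda_i)$ on $(z_{i-1},z_i)$. Hence $z_i$ is a minimizer for $\lambda\in[\lambda_{i+1},\lambda_i]$. Finally, $s_i=z_i-h(z_i)$ and $D_i=\{1\}\cup\{a:b_a>z_i\}$, which give the remaining claims. ∎

## Appendix B: Proof of Theorem 1

**Upper bound.** Exponential weights [17] provides maps $f_0,\dots,f_{k-1}$ from attack sequences to mixed actions such that, for all $a_1,\dots,a_k$ and all $x$,

$$\sum_{j=0}^{k-1}u\big(f_j(a_1,\dots,a_j),a_{j+1}\big)\le\sum_{j=1}^k u(x,a_j)+C\sqrt k .$$

Let the defender play the average over $j<k$ of $f_j$ applied to the last $j$ attacks. Sum the inequality over all intervals of $k$ stages. The expected long-run loss then exceeds that of any fixed $x$ on the same attacks by at most $C/\sqrt k$. Now take $x$ optimal for $\lambda$.

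**Lower bound.** Let $y$ be the distribution on $\{a\ge2:b_a=z_m\}$ with $y_a$ proportional to $1/(b_a-c_a)$. Put $q^\lambda=\lambda y+(1-\lambda)e_1$ and $\kappa=(b_1-c_1)/\lambda_m$. From $u(d,q)=\sum_aq_ab_a-q_d(b_d-c_d)$ and (1), we obtain, for all $\lambda$ and $d$,

$$u(d,q^\lambda)\ \ge\ v(\lambda_m)+s_m(\lambda-\lambda_m)+\kappa(\lambda_m-\lambda)\mathbf 1_{\{d\ne1\}} . \tag{2}$$

For small $\delta>0$, write $\lambda^\pm=\lambda_m\pm\delta$ and $q^\pm=q^{\lambda^\pm}$. Lemma 1 gives

$$v(\lambda^-)=v(\lambda_m)-s_m\delta,\qquad v(\lambda^+)\le v(\lambda_m)+s_{m-1}\delta . \tag{3}$$

Let $\phi^\pm$ be the expected long-run frequency of covers $d\neq1$ when attacks are drawn independently from $q^\pm$. By (2) and (3), every recall-$k$ strategy satisfies

$$R(\pi,\lambda^-)\ge\kappa\delta\phi^-,\qquad R(\pi,\lambda^+)\ge\delta(s_m-s_{m-1}-\kappa\phi^+). \tag{4}$$

If $\pi$ is reactive, then $\phi^+$ and $\phi^-$ are expectations of the same $[0,1]$-valued function of $k$ independent attacks. Pinsker's inequality gives $|\phi^+-\phi^-|\le C\delta\sqrt k$. Take $\delta$ to be a small constant times $k^{-1/2}$ and add the two inequalities in (4). The sum is at least $\delta(s_m-s_{m-1})/2$. ∎

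## Appendix C: Proof of Theorem 2

We describe a machine, show that its state is determined by the window, and then bound its loss. Put

$$g=\lfloor k^{1/3}\rfloor,\qquad B=\lfloor k/8\rfloor,\qquad J=13n^2 .$$

For $i<m$, let $r_i$ be the least integer with $(x^i_1)^{r_i}\le k^{-6}$. Take $k$ large enough that

$$r_i<g,\qquad g^J\ge(k^4+1)^{n^2},\qquad (J+1)(g^2+g)<B/3.$$

### 1. The machine

**Phases.** Play is divided into phases, each with a *level* $i\in\{0,\dots,m\}$. The first has level 0. A phase of level $i$ is preceded by a *marker*: the defender covers target 1 once, target 2 exactly $g+1+i$ times, and target 1 once more.

Within the phase, the defender plays $x^i$ at *regular* stages and $x^{i-1}$ at the *trial* stages specified below. A *flag* is a cover outside $D_i$ during the phase. By Lemma 1, each trial produces a flag with probability at least $1/C$. Level 0 has no trials or accounts.

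**Accounts.** At level $i\ge1$, an account is opened when the phase begins. Its *age* is the number of its stages so far. Its *balance* is the sum of $u(d_t,a_t)-v(\lambda_i)$ over these stages. After any stage that leaves the balance nonpositive, the account is closed and a new one is opened. The machine stores the counts of the $n^2$ outcomes in the open account, which determine its age and balance.

**Reports.** Whenever the age of an open account reaches a positive multiple of $B$, a report of $J+1$ flags starts.

- For the first flag, trials are made $g,2g,\dots,g^2$ stages later, until one succeeds.
- The counts just after this flag are encoded as digits $\xi_1,\dots,\xi_J\in\{0,\dots,g-1\}$.
- After flag $j\le J$, trials are made $\xi_j+g,\ \xi_j+2g,\dots,\ \xi_j+g^2$ stages later, until one succeeds.

Closing the account or ending the phase cancels the report. The gaps in a complete report, taken modulo $g$, are its digits. Reports last less than $B/3$ stages and start at least $B$ stages apart. Trials are at least $g$ stages apart.

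**End of a phase.** After each stage, the first applicable rule below ends the phase.

1. *Restart at level $i$* if all $g$ trials for a flag have failed, or if a target in $D_i$ has gone uncovered for $g$ consecutive stages of the phase.
2. *Descend to level $i-1$* if an open account has age $k^4$.
3. *Ascend to level $i+1$* if $i<m$ and the last $r_i$ covers of the phase were all on target 1.

The next state is a deterministic function of the current state and the outcome.

### 2. The window determines the state

Consider $k$ consecutive outcomes of any possible run. It suffices to recover the state at one time in this window, since the later outcomes then determine the final state.

By rule 1, target 2 is never covered more than $g$ times in a row within a phase. So a complete marker in the window can be recognized, and it determines the state that follows it.

Suppose there is no complete marker. Then the middle half $I$ of the window lies strictly inside one phase, say of level $i$. Each target in $D_i$ is covered at least $\lfloor |I|/g\rfloor$ times in $I$, and each other target at most $6(J+1)$ times. For large $k$, this identifies $D_i$, and hence $i$ and the flags.

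The counters of consecutive covers and noncovers in rules 1 and 3 can be read from the preceding $g$ stages. This settles level 0. For $i\ge1$, let $I'$ be the last $2B$ stages of $I$. There are two cases.

- *$I'$ contains $J+1$ flags within a span of less than $B/3$.* Flags of different reports are more than $2B/3$ apart, so these flags form one complete report. Its digits give the state just after its first flag.
- *$I'$ contains no such flags.* Then the account open at the end of $I'$ has age less than $2B$, since an older account would have completed a report in $I'$. Consider the partial sums of $u(d_t,a_t)-v(\lambda_i)$. At the opening of this account, the partial sum is at most all earlier ones in the phase, and smaller than all later ones in $I'$. So the opening time is the last minimizer over $I'$, endpoints included. At that time the account is empty and no report is running.

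Thus the window determines the state. On windows that occur in some run, let $\pi_k$ play as the machine does. This set of windows is never left.

On all other windows, let $\pi_k$ cover uniformly at random. Whatever the attacker does, $k$ uniform covers follow a possible run with probability at least $n^{-k}$. So play joins a run in finite expected time, and the initial window does not affect the long-run bounds below.

### 3. The loss

Fix $\lambda$ and a $\lambda$-attacker. The *rate* of an event is the limit superior of its expected number of occurrences per stage. A rate is *negligible* if it is $O(k^{-p})$ for every $p$, uniformly in $\lambda$ and the attacker.

**Changes of phase.** In a phase of level $i$, each target in $D_i$ is covered with probability at least $1/C$ at every stage. Each trial also succeeds with probability at least $1/C$. So restarts have rate at most $Ce^{-g/C}$, which is negligible.

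Ascents have rate $O(k^{-6})$, because $x_1^{i-1}\le x_1^i$. Descents outnumber ascents by at most $m$. Hence phases begin at rate $O(k^{-6})$. Each phase has one marker and at most one account that is never closed, of length at most $k^4$. Together, these stages have rate $O(k^{-2})$.

A phase of level $i<m$ has conditional expected length $O(k^7)$. Indeed, any $r_i$ consecutive stages contain at most one trial. So from any time, the phase ends within $r_i$ stages with probability at least $k^{-6}/C$.

**Drift of the accounts.** Put $\delta_j=\lambda_j-\lambda$. Let $i$ be the largest $j\in\{1,\dots,m\}$ with $\delta_j\ge k^{-3/2}$, or let $i=0$ if there is none. Let $M_t$ be the total loss up to stage $t$ minus the sum of the conditional means of the stage losses. This is a martingale with bounded increments.

At a level $1\le j\le i$, the conditional mean of $u-v(\lambda_j)$ is at most $-s_j\delta_j$ at a regular stage. At a trial it is at most 0, since

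$$\ell(x^{j-1},\lambda)\le\ell(x^{j-1},\lambda_j)=v(\lambda_j). \tag{5}$$

At least half of the stages of an account so far are regular. Therefore, if an account of level $j$ is open at time $t$ with age $A\ge1$, then

$$M_t-M_{t-A}>s_j\delta_jA/2 . \tag{6}$$

**Levels below $i$.** By (6) and Azuma's inequality, descents from a level $j\le i$ have rate at most $\exp(-\delta_j^2k^4/C)\le e^{-k/C}$. Ascents to level $j$ outnumber descents from it by at most one. So phases below level $i$ begin at a negligible rate. Their expected lengths are $O(k^7)$, so their stages also have negligible rate.

**Levels above $i$.** For $j>i$, we have $\lambda_j<\lambda+k^{-3/2}$. The realized average loss in each closed account is therefore at most

$$v(\lambda_j)\le v(\lambda)+s_mk^{-3/2}.$$

The accounts that are never closed were counted above.

**Level $i$.** The action $x^i$ is optimal at $\lambda'=\max\{\lambda,\lambda_{i+1}\}$, and $\lambda'\le\lambda+k^{-3/2}$. So a regular stage has conditional mean loss at most $v(\lambda')\le v(\lambda)+s_mk^{-3/2}$.

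It remains to treat trials, so let $i\ge1$. By (5), a trial has conditional mean loss at most $v(\lambda)+s_m\delta_i$. To count the trials, split the ages $A\ge B/2$ into the ranges $[2^{l-1}B,2^lB]$ with $l\ge0$. By (6) and Kolmogorov's maximal inequality, the probability that a level-$i$ account of age at least $B/2$ is open at a given time is at most

$$\sum_{l\ge0}\frac{C\,2^lB}{(\delta_i2^lB)^2}\le\frac{C}{\delta_i^2k}.$$

Each report is preceded by $\lfloor B/2\rfloor$ such times, and these sets of times are disjoint. A report has $O(1)$ trials in expectation. Hence trials add to the regret at most

$$C\,\frac{\delta_i}{k}\,\min\Big\{1,\frac1{\delta_i^2k}\Big\}\le Ck^{-3/2}.$$

The level and the type of each stage are determined by the past, so these conditional and pathwise bounds can be added. This gives $L(\pi_k,\lambda)\le v(\lambda)+Ck^{-3/2}$. ∎

## Appendix D: Proof of Theorem 3

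Keep the notation of Appendix B, with $\delta=\varepsilon k^{-1/2}$. Here a *flag* is any cover $d\ne1$. Put

$$\gamma=\frac{s_m-s_{m-1}}{4s_m}.$$

We will choose a large integer $H$, and then small constants $\eta\le1/40$ and $\varepsilon$, all depending only on the game.

If $\phi^->\eta/k$, then (4) gives $R(\pi,\lambda^-)\ge\kappa\varepsilon\eta k^{-3/2}$, and we are done. Assume from now on that $\phi^-\le\eta/k$. We construct a $\lambda^+$-attacker who plays $q^+$ in most stages and meets few flags in them. The difficulty is that a rare window may trigger a very long punishment, so the attacker must keep the distribution of the window under control.

### 1. Renewal events

Under independent attacks from $q^-$, the windows at times $0,k,2k,\dots$ form a finite Markov chain with some kernel $K$. Let $(W_j)_{j\in\mathbb Z}$, with law $\mathbb P$, be the stationary chain whose marginal is the Cesàro limit from the initial window. Then $W_0$ contains a flag with probability at most $k\phi^-\le\eta$.

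For a window $w$ without flags, let $\nu(w)$ be the probability of its attacks under $q^-$. This is a probability distribution on such windows, and

$$K(w',w)\le\nu(w)\qquad\text{for every }w'. \tag{7}$$

Let $G$ be the set of windows from which the next window contains a flag with probability at most $1/4$. Markov's inequality gives $\mathbb P(W_0\notin G)\le4\eta$. For $w$ without flags, define

$$\rho(w)=\mathbb P(W_{-1}\in G,\ W_0=w),\qquad G'=\{w:\rho(w)>\nu(w)/2\}.$$

We have $\rho\le\nu$ and $\sum_w\rho(w)\ge1-5\eta$. It follows that $\nu(G')\ge1-10\eta$ and $\rho(G')\ge1-10\eta$. With (7), this gives

$$K(w',G')\ge\tfrac34-10\eta\ge\tfrac12\qquad\text{for }w'\in G. \tag{8}$$

The *renewal event* $E_j=\{W_{j-1}\in G,\ W_j\in G'\}$ has probability at least $1-10\eta$.

### 2. The attacker

The attacker plays $q^-$ until the first renewal. By the definition of the Cesàro limit, a renewal eventually occurs with probability at least $1-10\eta$. The attacker then plays in cycles. Within a cycle, we number the blocks of $k$ stages from 1 and call the starting window $W_0$.

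1. It plays $q^+$ until a flag occurs, or $H$ blocks have passed, or the likelihood ratio $\Lambda=\prod q^+(a_t)/q^-(a_t)$ of this cycle's attacks exceeds 2.
2. It then plays $q^-$ until the end of block $\tau=\min\{j\ge H+1:E_j\text{ occurs}\}$, where the next cycle starts.

Both $q^+$ and $q^-$ are available to a $\lambda^+$-attacker. For large $k$, the stopped ratio $\Lambda$ is at most 3.

All blocks after the $H$-th use $q^-$. By (8), the expected number of indices $j$ with $H+1\le j\le\tau$ and $W_{j-1}\in G$ is at most 2. Hence, by (7), from any starting window the cycle ends at $w\in G'$ with probability at most

$$2\nu(w)\le4\rho(w). \tag{9}$$

### 3. Estimates for one cycle

Suppose a cycle starts from a distribution on $G'$ bounded by $4\rho$. By the Markov property and $\Lambda\le3$, every nonnegative function of the cycle has expectation at most 12 times its $\mathbb P$-expectation on $E_0$.

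To bound the length of the cycle, split according to the last renewal among $0,\dots,H$ and use stationarity:

$$\begin{aligned}
\mathbb E_{\mathbb P}\big[(\tau-H-1)\mathbf 1_{E_0}\big]
&=\sum_{j>H}\mathbb P\big(E_0\cap E_{H+1}^c\cap\dots\cap E_j^c\big)\\
&\le(H+1)\sum_{l\ge1}\mathbb P\big(E_{-l}\cap E_{-l+1}^c\cap\dots\cap E_0^c\big)\\
&\le(H+1)\,\mathbb P(E_0^c)\ \le\ 10(H+1)\eta .
\end{aligned}$$

So the expected length of the cycle is at most $(H+1)(1+120\eta)k$. Since $\rho>0$ on $G'$, the expected length is also finite from each single window in $G'$.

A flag occurs in the first $H$ blocks with probability at most $12H\eta$. Under independent draws from $q^+$, the process $1/\Lambda$ is a martingale with mean 1. Its variance after $Hk$ draws is at most

$$(1+C\delta^2)^{Hk}-1\le e^{C\varepsilon^2H}-1.$$

By Kolmogorov's inequality, $\Lambda$ exceeds 2 with probability at most $4(e^{C\varepsilon^2H}-1)$. The expected number of $q^+$-stages, divided by the expected length of the cycle, is therefore at least

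$$\theta_0=\frac{H\big(1-12H\eta-4(e^{C\varepsilon^2H}-1)\big)}{(H+1)(1+120\eta)} .$$

Choose $H$ large, and then $\eta$ and $\varepsilon$ small, so that $(1-10\eta)\theta_0\ge1-\gamma$.

### 4. The regret

The starting windows of successive cycles form a finite Markov chain on $G'$. By (9), each of its stationary distributions is bounded by $4\rho$. By the ergodic theorem, once the cycles begin, the long-run fraction of $q^+$-stages is almost surely at least $\theta_0$. The expected fraction is thus at least $1-\gamma$.

Each cycle lasts at least $k$ stages and has at most one flag in its $q^+$-stages. By (2), the long-run loss is at least

$$v(\lambda_m)+s_m\delta(1-2\gamma)-\kappa\delta/k .$$

Subtracting the bound on $v(\lambda^+)$ in (3), we obtain, for large $k$,

$$R(\pi,\lambda^+)\ge\delta\Big(\frac{s_m-s_{m-1}}2-\frac\kappa k\Big)\ge\frac{\varepsilon(s_m-s_{m-1})}{4}\,k^{-1/2}.$$

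The theorem follows with $\alpha=\varepsilon\min\{\kappa\eta,\ (s_m-s_{m-1})/4\}$. ∎
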